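\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sg}{\operatorname{Sg}}

\begin{document}

\title{A Dichotomy for the Query Rounds of Predicate Detection over Finite Idempotent Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conjunction of lattice-linear predicates can be detected by advancing on each predicate until all of them hold, but these advancements may have to be made one after another.
We determine which closure properties remove this dependence.
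Fix a finite idempotent algebra on a set $A$ of local states, and consider predicates on $A^n$ closed under its operations.
Each predicate is accessed by asking whether it holds somewhere in a given box.
If the algebra has no semilattice factor and no affine factor, then satisfiability of any conjunction is decided in at most $3^{|A|}$ rounds of polynomially many parallel queries, with polynomial sequential time between rounds.
Otherwise, two predicates force every randomized algorithm with polynomially many queries to use $\Omega(n/\log n)$ rounds in the semilattice case, and $\Omega((n/\log n)^{1/3})$ rounds in the affine case.
Thus the boundary which Larose and Tesson conjectured for constraint satisfaction in $\mathsf{NL}$ is, unconditionally, the boundary of parallelism in the query model.
We apply the result to lattice-linear predicates and to constrained min-cuts.
\end{abstract}

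\section{Introduction}

Many combinatorial problems ask for a configuration meeting several conditions, each of which is well understood in isolation.
Lattice-linear predicate detection \cite{chase,garg} combines such conditions whenever their satisfying sets are closed under meet.
Streit and Garg \cite{sg} used it to find min-cuts under additional constraints in a network with $n$ non-terminal vertices.

In parallel, the cost of this method depends on how many times the predicates must be consulted in sequence.
The bound in \cite{sg} is $O(n)$ rounds in general.
It improves to $O(k)$ for a constraint with strong advancement whose truth value changes at most $k$ times along any chain.
However, $k$ can grow under conjunction, and it is already $\Theta(n)$ for the uniformly directed cuts studied there.

Yet uniformly directed cuts are \emph{regular}, that is, closed under both meet and join.
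A regular predicate is determined by its projections onto pairs of coordinates \cite{bp}, and all of these can be requested at once.
So closure under two operations gives one round, for any number of predicates, whereas closure under meet alone can require nearly $n$ rounds.
This raises a general question.
\emph{Which closure properties allow a conjunction to be detected in few rounds?}

We answer it for every algebra $\bA$ consisting of a finite set $A$ of local states and a set of idempotent operations.
Only two things can prevent fast detection: some quotient of a subalgebra may behave like a two-element semilattice, or like an affine space.
We call $\bA$ \emph{unobstructed} if neither occurs.
Section~\ref{sec:prelim} gives the definitions and the query model.

\begin{theorem}\label{thm:main}
Fix a finite idempotent algebra $\bA$.
Consider deciding whether $\bA$-closed predicates $R_1,\ldots,R_h\subseteq A^n$, accessed by box queries, have a common satisfying vector.
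\begin{enumerate}
\item If $\bA$ is unobstructed, a deterministic algorithm does so with at most $3^{|A|}$ rounds, $h\,n^{O(1)}$ queries, and polynomial sequential time.
\item Otherwise, even for $h=2$, every randomized algorithm with $n^{O(1)}$ queries needs $\Omega((n/\log n)^{1/3})$ rounds.
If $\bA$ has a semilattice factor, it needs $\Omega(n/\log n)$ rounds.
\end{enumerate}
The hidden constants and exponents may depend on $\bA$.
\end{theorem}

In particular, whenever $n^{o(1)}$ rounds suffice for such a class, a constant number suffices.
Table~\ref{tab:results} summarizes the bounds.
They count rounds of queries, and we do not claim that the computation between rounds lies in $\mathsf{NC}$.

\begin{table}[t]
\centering
\caption{Rounds for conjunctions of $\bA$-closed predicates with polynomially many queries. Here $q=|A|$.}
\label{tab:results}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Algebra} & \textbf{Rounds} & \textbf{Source}\\
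\hline\hline
Near-unanimity term & $1$ & From \cite{bp}\\
Unobstructed & at most $3^q$ & Thm.~\ref{thm:upper}\\
Some unobstructed algebras & more than $\log_2q$ & Prop.~\ref{prop:stages}\\
Semilattice factor & $\Omega(n/\log n)$ & Thm.~\ref{thm:horn}\\
Affine factor & $\Omega((n/\log n)^{1/3})$ & Thm.~\ref{thm:affine}\\
\hline
\end{tabular}
\end{table}

The main contribution is the upper bound.
Its algorithm learns the small projections of each predicate, solves the relaxation they define, discards the states which the relaxation excludes, and repeats.
Discarding states can activate constraints on many variables, which were invisible in small projections.
The obvious analysis therefore allows $n|A|$ rounds.
We instead track the \emph{kinds} of change that occur, where a kind records the sets of states at a coordinate before and after a round.
We show that each round rules out another kind at all coordinates at once.
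There are fewer than $3^{|A|}$ kinds.

\subsection{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and preliminaries.
The remaining sections proceed as follows.
\begin{itemize}
\item Section~\ref{sec:gates} shows that an unobstructed algebra cannot express even a weak form of an AND gate.
\item Section~\ref{sec:guards} turns this into \emph{guarding terms}, which convert local agreement with a predicate into a satisfying vector.
\item Section~\ref{sec:algorithm} gives the algorithm and bounds its rounds.
\item Section~\ref{sec:lower} proves the two lower bounds.
\item Section~\ref{sec:applications} treats lattice-linear predicates and min-cuts, and shows that the number of rounds must depend on $\bA$.
\end{itemize}

\section{Related Work}\label{sec:related}

Measuring parallelism by rounds of oracle queries goes back to Karp, Upfal, and Wigderson \cite{kuw}.
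The closest general upper bound we know follows from the Baker--Pixley theorem \cite{bp}.
Predicates closed under a near-unanimity operation are determined by projections of bounded size, and so are learned in one round.
Unobstructed classes can be much larger.
For example, $x\wedge(y\vee z)$ preserves every downward closed family of sets, and there are too many such families to learn with polynomially many queries.

For explicitly listed relations, Bulatov \cite{bulatov} and Zhuk \cite{zhuk} classified the sequential complexity of constraint satisfaction.
Sequential algorithms for succinctly presented relations appear in \cite{cg,auto}.
Within polynomial time, Larose and Tesson \cite{lt} showed that semilattice factors give $\mathsf{P}$-hardness and affine factors give $\mathsf{Mod}_p\mathsf{L}$-hardness.
They conjectured that the remaining problems are definable in linear Datalog, and hence lie in $\mathsf{NL}$.
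Cases of this are proved in \cite{dalmau,cdk,bkw}.
We neither use nor prove that conjecture.
It concerns relations of bounded arity, while our difficulty comes from unbounded arity.

Several of our techniques have precedents.
Guarding is a weakening of absorption \cite{absorb}.
Lemma~\ref{lem:gate} replaces an undirected chain of identities by a directed derivation, as \cite{kkmm} does for J\'onsson terms.
Passing to a retract of least size comes from tame congruence theory \cite{hm} and Mar\'oti's reduction \cite{maroti}, and our way of merging terms follows constructions for cube terms \cite{mmm}.
The semilattice lower bound is a pointer chasing argument (see \cite{nw}).
The affine lower bound adapts the hidden blocks of \cite{kuw} and the random affine spaces of Anari, Gao, and Rubinstein \cite{agr}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $s_K$ for the restriction of a vector $s$ to $K\subseteq[n]$.
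Throughout, $q=|A|$.

\subsection{Closed Predicates}
An \emph{algebra} $\bA$ is a set $A$ with a family of operations.
We assume that $A$ is finite and that every operation is \emph{idempotent}, meaning $f(a,\ldots,a)=a$.
A \emph{term} is an operation composed from these and projections.

We identify a predicate with its satisfying set $R\subseteq A^n$.
It is \emph{$\bA$-closed}, or just \emph{closed}, if the operations preserve it when applied coordinatewise.
Closed subsets of $A$ are \emph{subuniverses}, and $\Sg(\cdot)$ denotes the subuniverse generated by the listed elements.
Intersections and projections of closed predicates are closed.
Idempotence says that singletons are subuniverses, so fixing a coordinate keeps a predicate closed.
When the only operation is a meet, the closed predicates are the lattice-linear ones, in the meet-closed formulation of \cite{sg}.

A \emph{factor} of $\bA$ is a homomorphic image of a subalgebra.

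\begin{definition}
A \emph{semilattice factor} is a two-element factor whose elements can be named $0$ and $1$ so that each operation is a conjunction of some of its arguments.
An \emph{affine factor} is a factor which can be identified with $\mathbb{F}_p^{\,d}$, for a prime $p$ and $d\geq1$, so that each operation has the form $\sum_i\Lambda_ix_i$ for matrices $\Lambda_i$ summing to the identity.
The algebra is \emph{unobstructed} if it has neither kind of factor.
\end{definition}

These conditions concern \emph{all} operations.
Thus a lattice is unobstructed, although each of its two operations alone is a semilattice.

\subsection{Queries and Rounds}
A \emph{box} is a product $D=D_1\times\cdots\times D_n$ of subsets of $A$.
A \emph{box query} to $R$ asks whether $R\cap D\neq\varnothing$.
In one \emph{round}, an algorithm submits a batch of queries which may depend on all earlier answers.
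Randomized algorithms may err with probability $1/3$.
Our upper bound only queries products of subuniverses, and our lower bounds allow all boxes.

For a lattice-linear predicate on $\{0,1\}^n$, box queries amount to complete advancement.
A box is an interval $[G,H]$, and it meets $R$ exactly when the least element of $R$ above $G$ exists and lies below $H$.
Conversely, $n+1$ simultaneous box queries determine that least element.

We say that $s$ is \emph{$k$-locally in $R$} if, for every $K\subseteq[n]$ with $|K|\leq k$, some $r\in R$ has $r_K=s_K$.

\subsection{Two Algebraic Facts}
By \cite{valeriote,szendrei}, an algebra with no affine factor generates a variety omitting types 1 and 2 of tame congruence theory.
If it is unobstructed, the variety also omits type 5 (see also \cite{lt}).
We need only the following consequences.

\begin{proposition}[{\cite{jmmm} and \cite[Thm.~9.11]{hm}}]\label{prop:terms}
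An unobstructed algebra has a term $w$ satisfying
\begin{multline*}
w(y,x,x,x)=w(x,y,x,x)=w(x,x,y,x)\\
=w(x,x,x,y)=w(y,y,x,x).
\end{multline*}
It also has ternary terms $d_0,\ldots,d_\nu$, with $d_0(x,y,z)=x$ and $d_\nu(x,y,z)=z$, such that for $i<\nu$,
\begin{align*}
d_i(x,y,y)&=d_{i+1}(x,y,y)&&\text{if $i$ is even},\\
d_i(x,y,x)&=d_{i+1}(x,y,x)&&\text{if $i$ is even},\\
d_i(x,x,y)&=d_{i+1}(x,x,y)&&\text{if $i$ is odd}.
\end{align*}
\end{proposition}

\begin{proposition}[\cite{bk,kozik}]\label{prop:width}
Suppose $\bA$ has no affine factor.
\begin{enumerate}
\item For fixed $k$, satisfiability of an explicit list of closed constraints, each on at most $k$ variables, is decidable in polynomial time.
\item Let $D$ be a product of nonempty subuniverses, and $\mathcal{R}$ a family of closed subsets of $D$.
Suppose that for each $i$ and $a\in D_i$, some $s\in D$ with $s_i=a$ is $2$-locally in every member of $\mathcal{R}$.
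Then the members of $\mathcal{R}$ have a common element.
\end{enumerate}
\end{proposition}

The second part is a special case of Kozik's theorem that cycle-consistent instances are satisfiable, also proved in \cite[Thm.~5.7]{strong}.
The vector $s$ witnesses consistency of $a$ along every cycle through $i$.

\section{Unobstructed Algebras Have No Gates}\label{sec:gates}

We write a triple as $(v;u_1,u_2)$ and regard it as an output with two inputs.
Think of a set $N$ as the true values.
The next lemma forbids a closed relation in which true inputs force a true output, while one false input on either side can be passed to the output.

\begin{lemma}\label{lem:gate}
Let $\bA$ be unobstructed, $D$ a subuniverse, and $Q\subseteq D^3$ a closed relation containing
\[
(b;b,b),\qquad(a;a,b),\qquad(a;b,a).
\]
Let $N\subseteq D$ contain $b$, and suppose that every triple of $Q$ with both inputs in $N$ has its output in $N$.
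Then $a\in N$.
\end{lemma}
\begin{proof}
Take a counterexample with $|D|$ least.
Call $(c,\beta)\in(D\setminus N)\times N$ a \emph{gate} if $Q$ contains $(\beta;\beta,\beta)$, $(c;c,\beta)$, and $(c;\beta,c)$.
Every gate generates $D$, since otherwise restricting to $\Sg(c,\beta)$ gives a smaller counterexample.
In particular $D=\Sg(a,b)$, and applying binary terms to the given triples shows that
\begin{equation}\label{eq:neutral}
(u;u,b),\ (u;b,u)\in Q\qquad\text{for all }u\in D.
\end{equation}
Hence $(c,b)$ is a gate for every $c\in D\setminus N$.

We first show that every pair in $(D\setminus N)\times N$ is a gate.
Put $a'=w(a,b,b,b)$ and $a''=w(a,a,a,b)$.
Applying $w$ to the given triples puts the following in $Q$:
\begin{gather*}
\bigl(w(a,a,b,b);\,w(a,b,b,b),\,w(b,a,b,b)\bigr),\\
\bigl(w(a,a,a,b);\,w(a,a,b,b),\,w(b,b,a,b)\bigr),\\
\bigl(w(a,a,a,a);\,w(a,a,a,b),\,w(b,b,b,a)\bigr).
\end{gather*}
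These are $(a';a',a')$, $(a'';a',a')$, and $(a;a'',a')$.
By the last two, $a'\in N$ would imply $a\in N$.
So $(a',b)$ is a gate and generates $D$, and the first triple then gives $(u;u,u)\in Q$ for all $u\in D$.
For $c\in D\setminus N$, the triples $(c;c,c)$ and $(c;c,b)$ generate $(c;c,u)$ for all $u\in D$, and likewise $(c;u,c)\in Q$.
Thus $(c,\beta)$ is a gate for every $\beta\in N$.

Next consider the triples
\[
\bigl(d_i(a,a,b);\,d_i(a,b,b),\,d_i(b,a,b)\bigr)\in Q.
\]
Consecutive triples have the same output or the same inputs.
The first output is $a\notin N$ and the last is $b\in N$.
So $Q$ contains $(c;u_1,u_2)$ and $(\beta;u_1,u_2)$ for some $c\notin N$ and $\beta\in N$.
The elements $u_1,u_2$ are not both in $N$.
Since $(c,\beta)$ generates $D$,
\begin{equation}\label{eq:free}
(v;u_1,u_2)\in Q\qquad\text{for all }v\in D.
\end{equation}

Finally, we prove by downward induction on $i$ that $d_i(u,u,b)\in N$ for both $u\in\{u_1,u_2\}$.
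This holds for $i=\nu$, and the step is immediate for odd $i$.
Let $i$ be even.
Apply $d_{i+1}$ to $(v;u_1,u_2)$, $(v';u_1,u_2)$, and $(b;b,b)$.
By \eqref{eq:free} and the inductive hypothesis, $d_{i+1}(v,v',b)\in N$ for all $v,v'\in D$.
The identities therefore put $d_i(u,b,b)$ and $d_i(b,u,b)$ in $N$.
By \eqref{eq:neutral}, these are the inputs of a triple of $Q$ with output $d_i(u,u,b)$, which completes the step.
At $i=0$ we obtain $u_1,u_2\in N$, a contradiction.
\end{proof}

\section{Guarding Terms}\label{sec:guards}

We divide the variables of a term $t(\bar x;y_1,\ldots,y_m)$ into \emph{parameters} $\bar x=(x_1,\ldots,x_\ell)$ and $m\geq1$ \emph{arguments}.
Its \emph{diagonal} and its $j$th \emph{translation} are
\begin{align*}
t^\circ(\bar x;z)&=t(\bar x;z,\ldots,z),\\
t^j(\bar x;y,z)&=t(\bar x;y,\ldots,y,z,y,\ldots,y),
\end{align*}
with $z$ in position $j$.
We use the same notation for operations without parameters.

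\begin{definition}
A \emph{gap} is a pair $(C,D)$ of subuniverses with $\varnothing\neq C\subsetneq D$.
A term $t$ \emph{guards} it if $t^j(\bar b;p,c)\in C$ for all $j$, $\bar b\in C^\ell$, $p\in C$, and $c\in D$.
The term \emph{closes} it if $t^\circ(\bar b;c)\in C$ for all $\bar b\in C^\ell$ and $c\in D$.
\end{definition}

Gaps are the kinds of change described in the introduction.
A guarding term tolerates one argument outside $C$, provided that the other arguments are all equal.

\subsection{From Local Agreement to a Satisfying Vector}
The next lemma explains why guarding is useful.
We will apply it after substituting vectors for the parameters.
For that reason, its operation may differ between coordinates and need not be idempotent.

\begin{lemma}\label{lem:local}
For each $i\in[n]$, let $C_i\subseteq D_i$ be sets of size at most $q$.
Let $t$ be an $m$-ary operation acting coordinatewise on $D=\prod_iD_i$.
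Suppose it preserves each $C_i$, and $t^j(p,c)\in C_i$ for all $j$, $p\in C_i$, and $c\in D_i$.
Let $R\subseteq D$ be preserved by $t$.
If some $s\in C=\prod_iC_i$ is $m^q$-locally in $R$, then $R\cap C\neq\varnothing$.
\end{lemma}
\begin{proof}
Replace each $D_i$ by the projection of $R$ onto coordinate $i$, and intersect $C_i$ with it.
The hypotheses still hold.

Call an operation on $D$ a \emph{polynomial} if it is composed from $t$, projections, and constants belonging to $R$.
Polynomials act coordinatewise and preserve $R$.
Let $M$ be the monoid of unary polynomials which preserve $C$.
Choose $e\in M$ whose image $E=\prod_iE_i$ is smallest, and replace it by a power satisfying $ee=e$.
For every $g\in M$, the image of $ege$ lies in $E$ and so equals $E$.
Hence $eg$ permutes each $E_i$.

In particular, $(et^\circ)^k$ is the identity on $E$ for some $k\geq1$.
Put $u=(et^\circ)^{k-1}et$.
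This $m$-ary polynomial takes values in $E$, is idempotent on $E$, and satisfies $u^j(C,D)\subseteq C$.
For a nonempty word $\omega=j_1\cdots j_l$ over $[m]$, define
\[
u^\omega(y,z)=u^{j_1}\bigl(y,u^{j_2}(y,\ldots u^{j_l}(y,z)\ldots)\bigr).
\]
For $r\in R$, the map $y\mapsto u^\omega(y,r)$ belongs to $M$ and takes values in $E$, so it permutes each $E_i$.
Every $c\in D_i$ occurs in some $r\in R$.
Therefore $y\mapsto u^\omega(y,c)$ is injective on $E_i$.
For $c\in E_i$ we have $u^\omega(c,c)=c$, and so for $p,c\in E_i$,
\begin{equation}\label{eq:fixed}
u^\omega(p,c)=c\quad\Longrightarrow\quad c=p.
\end{equation}

Fix $p,c\in E_i$, and apply to $c$ any sequence of $q$ maps of the form $u^j(p,\cdot)$.
Some value repeats.
By \eqref{eq:fixed} that value is $p$, and all later values are $p$ as well.
Thus $u^\omega(p,c)=p$ whenever $\omega$ has length $q$.
Let $U$ be the $m^q$-ary polynomial obtained by composing $u$ along a complete $m$-ary tree of depth $q$.
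On $E$, its translations are these $u^\omega$.
So $U$ is a near-unanimity operation on each $E_i$: it returns $p$ when all but one of its arguments equal $p$.

We finish with the argument of \cite{bp}.
The vector $e(s)\in C\cap E$ is $m^q$-locally in $R\cap E$.
Suppose it is $l$-locally in $R\cap E$ for some $l\geq m^q$, and let $|K|=l+1$.
For each of $m^q$ distinct coordinates $i\in K$, choose a member of $R\cap E$ agreeing with $e(s)$ on $K\setminus\{i\}$.
Applying $U$ gives a member agreeing with $e(s)$ on $K$.
By induction, $e(s)\in R$.
\end{proof}

\subsection{Existence of Guarding Terms}
The term which returns its first parameter guards and closes every gap.
To make progress, we need a guarding term that leaves some gap unclosed.

\begin{theorem}\label{thm:guard}
Let $\bA$ be unobstructed, and $\cG$ a nonempty set of gaps.
Then some term $t$ guards every gap in $\cG$, fails to close at least one of them, and satisfies
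\begin{equation}\label{eq:retract}
t^\circ(\bar x;t^\circ(\bar x;z))=t^\circ(\bar x;z).
\end{equation}
\end{theorem}
\begin{proof}
It suffices to find $t$ guarding $\cG$ such that $t^\circ(\bar b;a)=a$ for some $(C,D)\in\cG$, $\bar b\in C^\ell$, and $a\in D\setminus C$.
Indeed, applying $t^\circ(\bar x;\cdot)$ a further $q!-1$ times to the output of $t$ retains both properties and gives \eqref{eq:retract}.
Assume that no such term exists.
We will contradict Lemma~\ref{lem:gate}.

An \emph{$\ell$-frame} is a triple $\sigma=(C,D,\bar b)$ with $(C,D)\in\cG$ and $\bar b\in C^\ell$.
A \emph{pointed} $\ell$-frame $\alpha$ also specifies $a\in D\setminus C$.
Put
\[
L_\alpha=\{v\in A\mid a\in\Sg(\bar b,v)\}.
\]
A term $f(x_1,\ldots,x_\ell;z)$ is \emph{live at $\alpha$} if $f(\bar b;a)\in L_\alpha$.
The term $z$ is always live, and a parameter $x_i$ is never live.

\smallskip\noindent\emph{Claim.}
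For every pointed $\ell$-frame $\alpha$ there is a pointed $(\ell+1)$-frame $\alpha'$ with the following property.
If $t$ has parameters $\bar x=(x_1,\ldots,x_\ell)$ and $t^\circ(\bar x;z)$ is live at $\alpha$, then $t^j(\bar x;x_{\ell+1},z)$ is live at $\alpha'$ for some $j$.
\smallskip

Steps 1--3 prove the claim.
In them, terms act on each $\ell$-frame $\sigma=(C_\sigma,D_\sigma,\bar b_\sigma)$ by substituting $\bar b_\sigma$ for the parameters, which we omit from the notation.

\smallskip\noindent\emph{Step 1: A least retract.}
Terms with one argument act on the disjoint union of the finitely many sets $D_\sigma$.
Among those which fix the point $a$ in the frame of $\alpha$, choose $e$ with smallest image $E$.
Replace it by a power with $ee=e$, and put $E_\sigma=e(D_\sigma)$.
If $f$ also fixes that point, then $efe$ has image $E$, so $ef$ permutes $E$.

Let $\cT$ consist of the terms, with any number of arguments, which preserve every $E_\sigma$ and are idempotent on it.
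A \emph{task} is a triple $(\sigma,p,c)$ with $p\in C_\sigma\cap E_\sigma$ and $c\in E_\sigma$.
A term $t\in\cT$ \emph{solves} this task if $t^j(p,c)\in C_\sigma$ for every $j$.

\smallskip\noindent\emph{Step 2: Merging terms.}
Let $t\in\cT$ have $m$ arguments, and let $t_1,\ldots,t_m\in\cT$.
Introduce a variable $y_{i,j}$ for the $j$th argument of $t_i$, and form the array of terms
\[
t(y_{1,j_1},\ldots,y_{m,j_m}).
\]
Apply $t_1$ across the index $j_1$, then $t_2$ across $j_2$, and so on.
This leaves one term $T\in\cT$.

Set $y_{i,j}=c$ and all other variables to $p$, where $p,c\in E_\sigma$.
An array entry equals $t^i(p,c)$ if $j_i=j$, and equals $p$ otherwise.
Each $t_k$ with $k\neq i$ is applied to equal arguments.
So the value of $T$ is
\[
t_i^{\,j}\bigl(p,\,t^i(p,c)\bigr).
\]
It follows that:
\begin{enumerate}
\item[(a)] $T$ solves every task solved by $t$.
\item[(b)] If each $t_i$ solves $(\sigma,p,t^i(p,c))$, then $T$ solves $(\sigma,p,c)$.
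\end{enumerate}

Suppose that each task is solved by some term.
Using (a) and (b) to add one task at a time, we obtain a single $T\in\cT$ solving all tasks.
Then $T(e(y_1),e(y_2),\ldots)$ guards $\cG$, because $e(C_\sigma)\subseteq C_\sigma\cap E_\sigma$.
Its diagonal fixes the point of $\alpha$, contrary to our assumption.
Hence some task is unsolvable.

\smallskip\noindent\emph{Step 3: The next frame.}
Choose an unsolvable task $(\sigma,p,c)$ with $|\Sg(\bar b_\sigma,p,c)|$ least.
The identity term does not solve it, so $c\notin C_\sigma$.
Let $\alpha'$ be the frame $(C_\sigma,D_\sigma,(\bar b_\sigma,p))$ with point $c$.
For every $t'\in\cT$, property (b) shows that some task $(\sigma,p,(t')^j(p,c))$ is also unsolvable.
Its third entry lies in $\Sg(\bar b_\sigma,p,c)$, so minimality gives
\begin{equation}\label{eq:return}
c\in\Sg\bigl(\bar b_\sigma,\,p,\,(t')^j(p,c)\bigr).
\end{equation}

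Now let $t^\circ$ be live at $\alpha$.
Then $gt^\circ$ fixes the point of $\alpha$ for some term $g$ with one argument.
By Step 1, $(egt^\circ)^k$ is the identity on $E$ for some $k\geq1$.
Thus $t'=(egt^\circ)^{k-1}egt$ belongs to $\cT$.
Moreover, $(t')^j(p,c)\in\Sg(\bar b_\sigma,t^j(p,c))$ for every $j$.
So \eqref{eq:return} shows that some $t^j(\bar x;x_{\ell+1},z)$ is live at $\alpha'$.
This proves the claim.

\smallskip\noindent\emph{Step 4: Passing to a limit.}
Start from any pointed $1$-frame, and use the claim to construct $\alpha_1,\alpha_2,\ldots$.
The case $m=1$ of the claim shows that a term live at $\alpha_\ell$ stays live at every later frame.

Since $A$ is finite, a diagonal argument gives an infinite subsequence along which the point is a constant $a$, the set $L_{\alpha_\ell}$ is a constant $L$, and the value of each parameter $x_i$ is eventually a constant $b_i$.
Consequently, a term $f$ is eventually live in the full sequence exactly when $f(b_1,b_2,\ldots;a)\in L$.
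Choose $b$ such that $b_i=b$ for infinitely many $i$, and fix one such $i$.
We have $a\in L$ and $b\notin L$.

Let $Q$ consist of the triples
\[
\bigl(d(a,a,b);\,d(a,b,b),\,d(b,a,b)\bigr)
\]
for all ternary terms $d$.
It is closed and contains $(b;b,b)$, $(a;a,b)$, and $(a;b,a)$.
Suppose $d(a,a,b)\in L$.
Then $d(z,z,x_i)$ is eventually live, so it is live at some $\alpha_\ell$ with $\ell\geq i$ and $b_{\ell+1}=b$.
By the claim, one of $d(z,x_{\ell+1},x_i)$ and $d(x_{\ell+1},z,x_i)$ is live from $\alpha_{\ell+1}$ onwards.
Hence $d(a,b,b)\in L$ or $d(b,a,b)\in L$.
Thus $N=A\setminus L$ satisfies the hypotheses of Lemma~\ref{lem:gate}, although $a\notin N$.
\end{proof}

\section{Detection in Constantly Many Rounds}\label{sec:algorithm}

Fix an unobstructed $\bA$, and let $\cG_0$ be the set of all gaps.
While $\cG_j$ is nonempty, take a term $t_j$ for it from Theorem~\ref{thm:guard}, and let $\cG_{j+1}$ consist of the gaps in $\cG_j$ closed by $t_j$.
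This produces a chain
\[
\cG_0\supsetneq\cG_1\supsetneq\cdots\supsetneq\cG_\rho=\varnothing,\qquad\rho<3^q.
\]
Let $m$ bound the number of arguments of these terms, and set
\[
k_j=2+(\rho-j)m^q.
\]
All of this depends only on $\bA$.
Algorithm~\ref{alg:main} uses the numbers $\rho$ and $k_j$, while the terms appear only in its analysis.

\begin{algorithm}[t]
\caption{Detecting a Conjunction}\label{alg:main}
\DontPrintSemicolon
\SetKwInOut{KwInput}{input}
\SetKwInOut{KwOutput}{output}
\KwInput{Closed $R_1,\ldots,R_h\subseteq A^n$, via box queries.}
\KwOutput{Whether $R_1\cap\cdots\cap R_h\neq\varnothing$.}
$D^0\gets A^n$\;
\For{$j=0,\ldots,\rho$}{
in one round, learn the projections of each $R_l\cap D^j$ onto all sets of at most $k_j$ coordinates\;
let $P^j$ be the set of vectors which are $k_j$-locally in every $R_l\cap D^j$\;
\lIf{$P^j=\varnothing$}{\Return false}
$D^{j+1}_i\gets\{s_i\mid s\in P^j\}$ for each $i\in[n]$\;
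}
\Return true
\end{algorithm}

Each $P^j$ is closed, each $D^j$ is a product of subuniverses, and
\[
R_1\cap\cdots\cap R_h\subseteq P^j\subseteq D^{j+1}\subseteq D^j.
\]
So an answer of false is correct.
The next lemma shows that otherwise the boxes stabilize.

\begin{lemma}\label{lem:progress}
Suppose Algorithm~\ref{alg:main} returns true.
For every $j\leq\rho$ and $i\in[n]$, either $D^{j+1}_i=D^j_i$ or $(D^{j+1}_i,D^j_i)\in\cG_j$.
\end{lemma}
\begin{proof}
The statement is immediate for $j=0$.
Assume it for some $j<\rho$, and let $t$ be any of $t_0,\ldots,t_j$.
Then $t$ guards $\cG_j$.
We show that
\begin{equation}\label{eq:absorb}
t^\circ(\bar u;s)\in P^{j+1}
\end{equation}
whenever $s\in P^j$ and $\bar u$ is a list of vectors in $P^{j+1}$.

Fix one input predicate $R$ and a set $K$ of at most $k_{j+1}$ coordinates.
Choose a list $\bar r$ of vectors in $R\cap D^{j+1}$ agreeing with $\bar u$ on $K$.
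Put
\[
s'=t^\circ(\bar r;s),\qquad R'=\{r\in R\cap D^j\mid r_K=s'_K\}.
\]
We check the hypotheses of Lemma~\ref{lem:local} for the operation $t(\bar r;\cdot)$, the predicate $R'$, and the boxes $D^{j+1}\subseteq D^j$.

The operation preserves both boxes and $R$.
By \eqref{eq:retract} its diagonal fixes $s'$, so it also preserves $R'$.
The condition on translations is automatic at coordinates where the two boxes agree.
At the other coordinates, it follows from guarding and the inductive hypothesis.
Also, $s'\in D^{j+1}$.

Now let $J$ be a set of at most $m^q$ coordinates.
Since $|J\cup K|\leq k_j$, some $r'\in R\cap D^j$ agrees with $s$ on $J\cup K$.
Then $t^\circ(\bar r;r')$ lies in $R'$ and agrees with $s'$ on $J$.
So $s'$ is $m^q$-locally in $R'$.

Lemma~\ref{lem:local} gives a vector in $R'\cap D^{j+1}$.
It agrees on $K$ with $s'$, and hence with $t^\circ(\bar u;s)$.
As $R$ and $K$ were arbitrary, \eqref{eq:absorb} holds.

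Projecting \eqref{eq:absorb} onto coordinate $i$ shows that $t$ closes $(D^{j+2}_i,D^{j+1}_i)$ whenever this pair is a gap.
The gaps closed by all of $t_0,\ldots,t_j$ are exactly those in $\cG_{j+1}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For a fixed unobstructed $\bA$, Algorithm~\ref{alg:main} is correct and uses at most $3^q$ rounds, $O(hn^{k_0})$ queries, and polynomial sequential time.
When it returns true, the answers it received also determine a common satisfying vector.
\end{theorem}
\begin{proof}
Suppose it returns true.
Since $\cG_\rho$ is empty, Lemma~\ref{lem:progress} gives $D^{\rho+1}=D^\rho$.
So every $a\in D^\rho_i$ is the $i$th entry of a vector in $P^\rho$, and that vector is $2$-locally in every $R_l\cap D^\rho$.
Proposition~\ref{prop:width}(2) provides a common satisfying vector.

The same proposition applies to the family of \emph{all} closed subsets of $D^\rho$ which $2$-locally contain every vector of $P^\rho$.
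This family is determined by the answers and includes each $R_l\cap D^\rho$.
Any of its common elements satisfies the conjunction.

There are $\rho+1\leq3^q$ rounds.
Each query fixes at most $k_0$ coordinates of the current box, which gives the query bound.
Finally, $P^j$ is described by polynomially many closed constraints of arity at most $k_0$.
By Proposition~\ref{prop:width}(1), we can test in polynomial time whether it has a vector with a given entry.
This computes $D^{j+1}$.
\end{proof}

We make no claim about the time needed to extract a satisfying vector for general $\bA$.
For lattice-linear predicates it is immediate, as Corollary~\ref{cor:llp} shows.

\section{Obstructions Force Many Rounds}\label{sec:lower}

Let $\varphi$ map a subalgebra $C$ onto a factor.
The preimage of a predicate closed in the factor is $\bA$-closed.
A query $\prod_iD_i$ to the preimage has the same answer as the query $\prod_i\varphi(D_i\cap C)$ to the original.
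It therefore suffices to construct hard predicates over the factor.

In both proofs we draw a random satisfiable instance and a random unsatisfiable one.
We compare each execution with a common \emph{ideal} execution, in which part of the instance is ignored.

\subsection{Semilattice Factors}
\begin{theorem}\label{thm:horn}
If $\bA$ has a semilattice factor, then deciding whether two closed predicates intersect, with at most $W\geq n$ queries, requires $\Omega(n/\log W)$ rounds.
\end{theorem}
\begin{proof}
Horn clauses are closed in the factor.
Put $\ell=\lceil\log_2(10Wn)\rceil$, and take any $r\leq n/(2\ell)$.
Form $r$ layers, each consisting of $\ell$ pairs of Boolean variables.
In layer $i$, choose one variable from each pair independently and uniformly, and call the chosen set $X_i$.
Let $X_0=\varnothing$.

For $0\leq i<r$, rule $i$ says that if all of $X_i$ is true, then all of $X_{i+1}$ is true.
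Rule $r$ says that not all of $X_r$ is true.
One predicate contains the even rules and the other contains the odd rules.
Both forbid making the two variables of any pair true.
The conjunction is unsatisfiable with rule $r$, and satisfiable without it.

Consider a nonempty query box, and let $T$ be the set of variables it forces to be true.
If $T$ contains a pair, the answer is no.
Otherwise, rule $i$ can affect the answer only when $X_i\subseteq T$, since no rule triggers another rule of the same predicate.

In round $j\leq r$ of the ideal execution, use only rules $0,\ldots,j-1$.
The queries of that round are independent of $X_j,\ldots,X_r$.
A set $T$ containing no pair contains a given one of these with probability at most $2^{-\ell}$.
Thus each real execution departs from the ideal one within $r$ rounds with probability at most $Wr2^{-\ell}\leq1/10$.
The two acceptance probabilities differ by at most $1/5$, whereas correctness requires a difference of $1/3$.
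So $r$ rounds do not suffice.
\end{proof}

\subsection{Affine Factors}
\begin{theorem}\label{thm:affine}
If $\bA$ has an affine factor, then deciding whether two closed predicates intersect, with at most $W\geq n$ queries, requires $\Omega((n/\log W)^{1/3})$ rounds.
\end{theorem}
\begin{proof}
Let the factor be $V=\mathbb{F}_p^{\,d}$, and put $v=p^d$.
Any system $Hx=z$, with coefficients in $\mathbb{F}_p$ and unknowns and right sides in $V$, defines a closed predicate.
For a small constant $\gamma>0$, set
\begin{gather*}
L=\ln(100Wn),\qquad r=\lfloor\gamma(n/L)^{1/3}\rfloor,\\
m=\lfloor n/r\rfloor,\qquad\lambda=\lceil\sqrt{8mL}\,\rceil,\\
\Delta=(3d+1)\lambda+d^2,\qquad c_i=(r+1-i)\Delta.
\end{gather*}
We may assume $r\geq2$.
Since $r^2L\leq2\gamma^3m$, taking $\gamma$ small ensures $c_1\leq m/2$ and $m\geq10L$.

Choose uniformly random disjoint ordered blocks $S_1,\ldots,S_r$ of $m$ coordinates each.
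On block $i$ impose $H_ix_{S_i}=z_i$, with $H_i\in\mathbb{F}_p^{c_i\times m}$ and $z_i\in V^{c_i}$ independent and uniform.
These equations form the first predicate.
In the positive case, the second predicate is identical.
In the negative case, it has an independent new right side $z_r$.
With probability at least $0.99$, every $H_i$ has full row rank and the two choices of $z_r$ differ.
Then the cases are satisfiable and unsatisfiable, respectively.

In round $j<r$ of the ideal execution, use only blocks $1,\ldots,j$.
Condition on the algorithm's randomness and on all data of the blocks before $j$.
This fixes the queries of round $j$.
Let $D$ be one of them, with no empty side.
Its real and ideal answers can differ only if block $j$ is satisfiable within $D$ and a later block is not.
We bound the probability of this event.

Let $S$ be a random sequence of $m$ distinct remaining coordinates, and $H$ a uniform $c_j\times m$ matrix.
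Define
\[
Y=\{Hx\mid x\in\textstyle\prod_{k\in S}D_k\},\qquad Z=\log_v|Y|.
\]
The set $Y$ is a sum of $m$ nonempty sets of size at most $v$.
So changing one coordinate of $S$ and its column of $H$ changes $Z$ by at most one.
Expose these $m$ choices in order.
Two outcomes of one choice can be coupled, by swapping coordinates, so that the completed sequences differ in at most two places.
Azuma's inequality gives
\[
\Pr\bigl[|Z-\mathbb{E}Z|\geq\lambda\bigr]\leq2e^{-\lambda^2/(8m)}\leq2e^{-L}.
\]

If $\mathbb{E}Z\leq c_j-2\lambda$, then block $j$ is satisfiable within $D$ with probability at most $2e^{-L}+v^{-\lambda}$.

Otherwise, fix $i>j$.
The pair $(S_i,H_i)$ has the distribution of $(S,GH)$, where $G$ is an independent uniform $c_i\times c_j$ matrix of full row rank.
Except with probability $2e^{-L}$, we have $|Y|\geq v^{c_j-3\lambda}$.
Fix such a $Y$, and regard its elements as $c_j\times d$ matrices.
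There are at most $p^{k(c_j+d)}$ such matrices of rank $k$, and $G$ annihilates each with probability at most $p^{-kc_i}$.
Put $\delta=c_j-c_i\geq\Delta$.
The expected number of pairs $(y,y')\in Y^2$ with $Gy=Gy'$ is at most
\[
\frac{|Y|^2}{v^{c_i}}+|Y|\sum_{k=0}^{d-1}p^{k(\delta+d)}
\leq\frac{|Y|^2}{v^{c_i}}\bigl(1+2p^{-\lambda}\bigr).
\]
Here the ratio of the second summand to the first is at most $2p^{d(d-1)+3d\lambda-\delta}$.
The Cauchy--Schwarz and Jensen inequalities now give $\mathbb{E}|GY|\geq(1-2p^{-\lambda})v^{c_i}$.
Hence block $i$ is unsatisfiable within $D$ with probability at most $2e^{-L}+2p^{-\lambda}$.

Since $p^{-\lambda}\leq e^{-L}$, in either case the two answers differ with probability at most $4re^{-L}\leq1/(25W)$.
Each real execution thus departs from the ideal one within $r-1$ rounds with probability at most $1/25$.
The ideal execution is the same in the positive and negative cases, so $r-1$ rounds do not suffice.
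\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:horn}, and~\ref{thm:affine} together prove Theorem~\ref{thm:main}.

\section{Applications of the Dichotomy}\label{sec:applications}

\subsection{Least Solutions and Irreducibles}
Suppose some term of $\bA$ is the meet $\sqcap$ of a semilattice order on $A$.
The closed predicates then form a class of lattice-linear predicates, and the gap in the dichotomy is nearly linear.

\begin{corollary}\label{cor:llp}
Let the fixed finite idempotent algebra $\bA$ have a semilattice term.
If it has a semilattice factor, detecting conjunctions with polynomially many queries takes $\Omega(n/\log n)$ rounds.
Otherwise, the least solution of a satisfiable conjunction is found in at most $3^q$ rounds and polynomial time.
The same bounds suffice to find, for all $i$ and $a$, the least solution with $x_i=a$ when one exists.
\end{corollary}
\begin{proof}
There is no affine factor.
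Such a factor would have elements $a<b$, and its meet would be $\Lambda_1x+\Lambda_2y$.
From $a\sqcap b=b\sqcap a=a$ we would get $\Lambda_1(b-a)=\Lambda_2(b-a)=0$, and so $a=b$.

Thus either Theorem~\ref{thm:horn} or Theorem~\ref{thm:upper} applies.
In the latter case, each $R_l\cap D^\rho$ projects onto every $D^\rho_i$, so the meet of its members is the least vector of $D^\rho$.
This vector satisfies every predicate, and it is the least solution because $D^\rho$ contains all solutions.
For the last statement, run $nq$ copies in parallel, each with one added predicate $x_i=a$.
\end{proof}

Every solution $s$ is the least upper bound of the least solutions with $x_i=s_i$, for $i\in[n]$.
So the computed list contains all join-irreducible solutions, which are the objects computed for regular predicates in \cite{sg}.

\subsection{Constrained Min-Cuts}
Let each non-terminal vertex $v$ of a flow network carry a state $x_v\in A$.
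Suppose a surjective homomorphism $\varphi$ maps $\bA$ to an algebra on $\{0,1\}$ whose operations are monotone.
A vector $x$ encodes the cut whose source side consists of the source and the vertices with $\varphi(x_v)=1$.
Ordinary cuts are the case $A=\{0,1\}$.

\begin{corollary}\label{cor:cuts}
In this setting, suppose $\bA$ is unobstructed.
Whether some vector encodes a min-cut and satisfies given closed predicates is decided with one max-flow computation, at most $3^q$ rounds, and polynomial time.
If $\bA$ is obstructed, the lower bounds of Theorem~\ref{thm:main} hold for this problem.
\end{corollary}
\begin{proof}
A cut is minimum exactly when no residual arc of a max-flow leaves its source side \cite{pq}.
Each arc gives either a constraint $\varphi(x_u)\leq\varphi(x_v)$ or a fixed value of $\varphi(x_v)$.
Monotone idempotent operations preserve these constraints, so we can add them to the input of Algorithm~\ref{alg:main}.
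For the lower bounds, use the network from \cite{sg} consisting of $n$ parallel two-edge paths of unit capacity.
All of its cuts are minimum.
\end{proof}

For ordinary cuts, $\bA$ is obstructed exactly when its operations are all conjunctions or all disjunctions.
Therefore, adding to meet \emph{any} monotone idempotent operation other than a conjunction reduces the rounds from $\Omega(n/\log n)$ to a constant.
No bound on the number of transitions is needed.

\subsection{Staged Cuts}
Our last example has implications with arbitrarily many premises, like the implicational cuts of \cite{sg}.

\begin{example}[Staged Cuts]
Let $A=\{0,1\}^r$, so that a vector describes $r$ cuts, one for each \emph{stage}.
The algebra $\bA_r$ has ternary operations $g_1,\ldots,g_r$.
On bit $j$, the operation $g_i(x,y,z)$ acts as
\[
\begin{cases}
x\wedge y\wedge z&\text{if }j<i,\\
x\wedge(y\vee z)&\text{if }j=i,\\
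x&\text{if }j>i.
\end{cases}
\]
These operations preserve every regular predicate on a single stage.
They preserve every downward closed predicate, because $g_i(x,y,z)\leq x$.
They also preserve every implication from a conjunction of bits in stages before $j$ to a bit in stage $j$.
Indeed, suppose the premises hold in the output of $g_i$.
If $j\leq i$, they hold in all three inputs.
If $j>i$, they hold in the first input, from which the concluding bit is copied.
\end{example}

\begin{proposition}\label{prop:stages}
For each fixed $r$, the algebra $\bA_r$ is unobstructed.
For large $n$, detecting a conjunction of two $\bA_r$-closed predicates with polynomially many queries requires more than $r=\log_2|A|$ rounds.
\end{proposition}
\begin{proof}
The term $g_r(x,y,y)$ is the bitwise meet, so there is no affine factor.
Suppose $\varphi$ maps a subalgebra $C$ onto a semilattice factor.
Choose $u,u'\in C$ with different images and the longest possible common prefix, and let $i$ be the first bit where they differ.
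On the subalgebra of $C$ having that prefix, $\varphi$ depends only on bit $i$ and distinguishes its two values.
So, up to renaming, $g_i$ acts on the factor as $x\wedge(y\vee z)$.
This is neither a conjunction nor a disjunction, a contradiction.

For the lower bound, take the instance of Theorem~\ref{thm:horn} with $r$ layers.
Store each variable of layer $i$ in bit $i$ of its own coordinate, leaving the other bits unconstrained.
The rules are $\bA_r$-closed, and each box query induces a Boolean box query with the same answer.
\end{proof}

\section{Conclusion}

For predicates closed under a fixed finite idempotent algebra, a conjunction needs either constantly many or polynomially many rounds of box queries, when the total number of queries is polynomial.
Semilattice and affine factors account for every class of the second kind.
For unobstructed algebras on $q$ states, our worst-case bounds range from logarithmic in $q$ to $3^q$, and it would be interesting to narrow this interval.
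Another question is whether the exponent of the query count can be made independent of the algebra.

\begin{thebibliography}{99}
\bibitem{chase} C.~M. Chase and V.~K. Garg, ``Detection of global predicates: Techniques and their limitations,'' \emph{Distributed Computing}, vol.~11, 1998.
\bibitem{garg} V.~K. Garg, ``Predicate detection to solve combinatorial optimization problems,'' in \emph{Proc. SPAA}, 2020.
\bibitem{sg} R.~Streit and V.~K. Garg, ``Constrained cuts, flows, and lattice-linearity,'' arXiv:2512.18141, 2025.
\bibitem{bp} K.~A. Baker and A.~F. Pixley, ``Polynomial interpolation and the Chinese remainder theorem for algebraic systems,'' \emph{Math. Z.}, vol.~143, 1975.
\bibitem{kuw} R.~M. Karp, E.~Upfal, and A.~Wigderson, ``The complexity of parallel search,'' \emph{J. Comput. Syst. Sci.}, vol.~36, 1988.
\bibitem{bulatov} A.~A. Bulatov, ``A dichotomy theorem for nonuniform CSPs,'' in \emph{Proc. FOCS}, 2017.
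\bibitem{zhuk} D.~Zhuk, ``A proof of the CSP dichotomy conjecture,'' \emph{J. ACM}, vol.~67, 2020.
\bibitem{cg} H.~Chen and M.~Grohe, ``Constraint satisfaction with succinctly specified relations,'' \emph{J. Comput. Syst. Sci.}, vol.~76, 2010.
\bibitem{auto} A.~Bulatov, X.~Gong, B.~Khoussainov, and X.~Wang, ``Automatic constraint satisfaction problem,'' arXiv:2604.19266, 2026.
\bibitem{lt} B.~Larose and P.~Tesson, ``Universal algebra and hardness results for constraint satisfaction problems,'' \emph{Theor. Comput. Sci.}, vol.~410, 2009.
\bibitem{dalmau} V.~Dalmau, ``Linear Datalog and bounded path duality of relational structures,'' \emph{Log. Methods Comput. Sci.}, vol.~1, 2005.
\bibitem{cdk} C.~Carvalho, V.~Dalmau, and A.~Krokhin, ``CSP duality and trees of bounded pathwidth,'' \emph{Theor. Comput. Sci.}, vol.~411, 2010.
\bibitem{bkw} L.~Barto, M.~Kozik, and R.~Willard, ``Near unanimity constraints have bounded pathwidth duality,'' in \emph{Proc. LICS}, 2012.
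\bibitem{absorb} L.~Barto and M.~Kozik, ``Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem,'' \emph{Log. Methods Comput. Sci.}, vol.~8, 2012.
\bibitem{kkmm} A.~Kazda, M.~Kozik, R.~McKenzie, and M.~Moore, ``Absorption and directed J\'onsson terms,'' in \emph{Don Pigozzi on Abstract Algebraic Logic, Universal Algebra, and Computer Science}. Springer, 2018.
\bibitem{hm} D.~Hobby and R.~McKenzie, \emph{The Structure of Finite Algebras}. American Mathematical Society, 1988.
\bibitem{maroti} M.~Mar\'oti, ``Tree on top of Maltsev,'' manuscript, 2011.
\bibitem{mmm} P.~Markovi\'c, M.~Mar\'oti, and R.~McKenzie, ``Finitely related clones and algebras with cube terms,'' \emph{Order}, vol.~29, 2012.
\bibitem{nw} N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol.~22, 1993.
\bibitem{agr} N.~Anari, R.~Gao, and A.~Rubinstein, ``Parallel sampling via counting,'' in \emph{Proc. STOC}, 2024.
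\bibitem{valeriote} M.~Valeriote, ``A subalgebra intersection property for congruence distributive varieties,'' \emph{Canad. J. Math.}, vol.~61, 2009.
\bibitem{szendrei} \'A.~Szendrei, ``A survey on strictly simple algebras and minimal varieties,'' in \emph{Universal Algebra and Quasigroup Theory}. Heldermann, 1992.
\bibitem{jmmm} J.~Jovanovi\'c, P.~Markovi\'c, R.~McKenzie, and M.~Moore, ``Optimal strong Mal'cev conditions for congruence meet-semidistributivity in locally finite varieties,'' \emph{Algebra Universalis}, vol.~76, 2016.
\bibitem{bk} L.~Barto and M.~Kozik, ``Constraint satisfaction problems solvable by local consistency methods,'' \emph{J. ACM}, vol.~61, 2014.
\bibitem{kozik} M.~Kozik, ``Solving CSPs using weak local consistency,'' \emph{SIAM J. Comput.}, vol.~50, 2021.
\bibitem{strong} D.~Zhuk, ``Strong subalgebras and the constraint satisfaction problem,'' arXiv:2005.00593, 2020.
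\bibitem{pq} J.-C. Picard and M.~Queyranne, ``On the structure of all minimum cuts in a network and applications,'' \emph{Math. Programming Study}, vol.~13, 1980.
\end{thebibliography}

\end{document}
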